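\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Rp}{\mathbb{R}_{\geq 0}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Bounding the Integrality Gap of the\\ Rolling Stock Rotation Problem with\\ Predictive Maintenance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rolling stock rotation problem with predictive maintenance (RSRP-PdM) asks for vehicle rotations that cover a timetable at minimum operating, maintenance, and expected failure costs.
Prause and Bornd\"orfer bound it from below by a linear program on a state-expanded event-graph and observe that this bound is very tight.
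In this article, we prove a worst-case guarantee for the state-expanded relaxation.
Suppose that the failure costs between two services are a convex function of $n$ cumulative wear parameters that grows with exponent at most $\kappa$, as for Weibull lifetimes of shape $\kappa$.
Then every fractional solution with integral vehicle movements can be rounded in polynomial time such that the operating and maintenance costs do not increase and the failure costs increase by a factor of at most $2^{\kappa-1}(n\kappa)^{2\kappa}$.
This factor is independent of the timetable, the fleet size, and the time horizon.
For given movements, it leads to a constant-factor approximation algorithm that does not discretize the parameter space.
For arbitrary convex costs and for mileage limits, the wear increases by a factor of $O(n\log^2 k)$, where $k$ is the number of maintenance intervals.
In particular, the longest path in a decomposition of an acyclic integral flow of value $k$ can be approximated within $O(\log^2 k)$.
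Finally, we show that the gap is unbounded without the growth condition and polynomial in the fleet size if deadhead trips may be fractional.
\end{abstract}

\section{Introduction}
Under predictive maintenance, the costs of a trip depend on the condition of the vehicle that operates it, and hence on everything this vehicle has done since its last service.
A planner must therefore decide how many vehicles make each movement and also which vehicle makes it.
The first decision is a flow problem. The second is what makes predictive maintenance difficult.

State-expanded graphs handle both decisions by keeping a copy of every event for every health state.
Their linear relaxation allows a trip to be operated by a mixture of new and worn vehicles, which may be separated again afterwards.
No real fleet can do this.
To rely on the resulting lower bounds, we need to know how much the relaxation can gain in this way and how its solutions can be turned into rotations.

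\subsection{Related Work}
The state-expanded event-graph for RSRP-PdM was introduced in \cite{PBGT}.
Prause and Bornd\"orfer \cite{PB} extend it to several parameters and show that refining the discretization yields integer programs whose values approach the optimum from below.
On six instances derived from real timetables, the linear relaxations come within about $3.5\%$ of the best known solutions.
However, their analysis only concerns the discretization error. It gives no bound on the integrality gap, and the rotations produced by their method cost up to three times as much as heuristic ones, and in one case more.
Mileage limits can also be modeled without states, by a resource flow that accompanies the vehicle flow \cite{BRSWW}.

Next, we consider results for given vehicle movements.
This is the usual setting of aircraft maintenance routing \cite{GT,Tal}.
Meunier, Parmentier, and Tellache \cite{MPT} prove that its finite-horizon version is NP-complete for maintenance intervals of $\gamma\geq4$ days.
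They also show that a feasible daily timetable has a solution with the same connections on every day if $\gamma\leq 4$.
The underlying graph problem is to decompose a flow of value $k$ into paths such that the longest one is as short as possible.
It is strongly NP-hard \cite{PK}, and every decomposition is a $k$-approximation.
Better ratios are known for special networks, namely $2$ for chains of parallel arcs \cite{Hsu} and $O(\log k)$ for series-parallel graphs \cite{BEKMPV}.
We are not aware of a polylogarithmic ratio for general networks, or of a constant ratio for Weibull failure costs.

Our proofs use several existing techniques.
Chen et al.\ \cite{CKLRSV} show that a flow to $k$ sinks with node congestion one can be rerouted along a forest with congestion $1+\ln k$.
In Section~\ref{sec:forest}, we use their node aggregation, their sawtooth cycles, and their structural argument.
We replace their deactivation of sinks by a step in the style of pipage rounding \cite{AS}, together with a different potential function.
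The rule of using a tree arc last, applied in Section~\ref{sec:dispatch}, comes from the enumeration of Euler tours \cite{AB}.
The use of convexity in both sections resembles the proof of Garsia's martingale inequality \cite{Gar}.

\subsection{Contribution}
We consider RSRP-PdM with $n$ cumulative wear parameters and convex failure costs of growth $\kappa$, as defined in Section~\ref{sec:problem}.
Our main result, Theorem~\ref{thm:main}, states that once the vehicle movements are integral, the integrality of all remaining decisions is worth a factor of at most
\begin{equation*}
  \rho:=2^{\kappa-1}(n\kappa)^{2\kappa}.
\end{equation*}
The remaining decisions are which vehicle operates which trip and during which standstills it is serviced.
The bound holds for every timetable, and it holds even against a weaker convex relaxation with three variables per arc.
For given movements, this yields a $(1+\varepsilon)\rho$-approximation algorithm (Theorem~\ref{thm:algorithm}).

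The idea is to partition the movements into trees that lead to the workshops and carry little wear, and to give the most worn vehicle the right of way in each tree.
A vehicle may be pushed out of many trees.
However, this only happens in trees that deliver an even more worn vehicle to a workshop, and this limits the total damage.

Without the growth condition, the same method increases the wear by a factor of $O(n\log^2k)$ (Theorem~\ref{thm:convex}).
This gives polylogarithmic guarantees for flow decomposition and for periodic aircraft routing.
Both hypotheses of the main result are needed.
The factor $\rho$ cannot be replaced by $C^\kappa$ for any constant $C$, even for $n=1$ (Theorem~\ref{thm:steep}).
If deadhead trips may be fractional, the gap is polynomial in the fleet size for every $\kappa>1$ (Theorem~\ref{thm:deadheads}).

\subsection{Outline}
Section~\ref{sec:problem} states the problem and its state-expanded relaxation.
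In Section~\ref{sec:compact}, we eliminate the states and round the services.
We then construct the trees in Section~\ref{sec:forest} and the rotations in Section~\ref{sec:dispatch}.
The guarantees follow in Section~\ref{sec:gap}, the lower bounds in Section~\ref{sec:limits}, and open questions in Section~\ref{sec:conclusion}.

\section{Problem Formulation}
\label{sec:problem}
Let $G=(V,A)$ be the acyclic event-graph of an instance.
Its arcs represent trips, deadhead trips, waiting, and the start and the end of the rotations.
Nodes without incoming arcs are \emph{sources}, nodes without outgoing arcs are \emph{sinks}, and all others are \emph{inner nodes}.
A maintenance service resets the health state.
We therefore represent a service that begins at event $u$ and ends at event $v$ by an arc $a^-$ from $u$ to a new sink and an arc $a^+$ from a new source to $v$.
A source-sink path then describes the work of a vehicle from one service, or the start of the time horizon, to the next service, or the end of the horizon.
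We call such a path a \emph{stint}.

Let $X\subset\Rp^A$ be the polytope of vehicle flows.
These flows are conserved at the inner nodes, satisfy $x_{a^-}=x_{a^+}$ for every service, cover each trip with the required number of vehicles, use the starting arc of each vehicle at most once, and are balanced.
Their operating and maintenance costs are $\langle c,x\rangle$ with $c\in\Rp^A$.

Each arc causes a \emph{wear} $w_a\in\Rp^n$, and we write $w(S):=\sum_{a\in S}w_a$.
We assume that the health state of a vehicle is a, possibly non-linear, function of the wear accumulated in its current stint, and that a stint $Q$ has expected failure costs $F(w(Q))$.
The initial wear of a vehicle is placed on its starting arc, so the costs of its first stint include the failure costs of this wear.

\begin{definition}
A \emph{failure cost function} is a convex and componentwise non-decreasing function $F:\Rp^n\to\Rp$ with $F(0)=0$.
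It has \emph{growth} $\kappa\geq1$ if it is continuously differentiable and $\langle\nabla F(s),s\rangle\leq\kappa F(s)$ for all $s$.
\end{definition}

\begin{example}
Suppose that a vehicle has $n$ components, and that component $j$ has a Weibull lifetime with shape $\kappa_j\geq1$ and scale $\eta_j$, measured in kilometers or door cycles.
If a failure costs $b_j$ and is followed by a minimal repair \cite{BH}, we obtain $F(s)=\sum_j b_j(s_j/\eta_j)^{\kappa_j}$.
This function has growth $\max_j\kappa_j$.
\end{example}

\begin{remark}
If the failure costs of every stint $Q$ only lie between $F(w(Q))$ and $R\cdot F(w(Q))$, our cost ratios increase by the factor $R$.
For instance, \cite{PB} charges each trip with the failure probability after that trip.
Suppose that this charge is $bs^{\kappa-1}$ at mileage $s$, that only trips cause wear, and that their mileages lie in $[w_{\min},w_{\max}]$.
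Then we can take $F(s)=bs^\kappa/(\kappa w_{\max})$ and $R=\kappa w_{\max}/w_{\min}$.
\end{remark}

Let $\chi^Q$ be the incidence vector of a stint $Q$ and consider
\begin{equation}
  \min\Big\{\langle c,x\rangle+\sum_Q\lambda_QF(w(Q))\ \Big|\ x=\sum_Q\lambda_Q\chi^Q\in X,\ \lambda\geq0\Big\}.\tag{LP}
\end{equation}
RSRP-PdM is the restriction of (LP) to integral $\lambda$, as the chosen stints can be joined at the services to form rotations.
We denote its optimal value by $\OPT$.
By flow decomposition, (LP) is equivalent to the linear relaxation of the model of \cite{PB} on the completely expanded event-graph, which contains every attainable state.
It is thus the relaxation that remains when all discretization errors have been removed.

Some services, such as overnight services at a workshop, do not affect the movements of the vehicles.

\begin{definition}
A \emph{slot} consists of a waiting arc $a=(u,v)$ and a service $a^-,a^+$ from $u$ to $v$, all without wear.
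Different slots have no arc in common.
The \emph{movements} $\bar x$ of $x\in X$ are obtained by setting $\bar x_a:=x_a+x_{a^-}$ and $\bar x_{a^-}:=\bar x_{a^+}:=0$ in every slot and leaving all other entries unchanged.
An instance has \emph{fixed movements} if $\bar x$ is the same integral vector for all $x\in X$.
\end{definition}

The movements are fixed as soon as the vehicles in use, the deadhead trips, and the services outside of slots are given, since flow conservation then determines the number of waiting vehicles.
We close this section with the two properties of $F$ that will be used.

\begin{lemma}
\label{lem:growth}
Let $F$ have growth $\kappa$. Then, for all $s,\ell\in\Rp^n$ and $t\geq1$,
\begin{equation*}
  F(ts)\leq t^\kappa F(s)\qquad\text{and}\qquad\kappa\langle\nabla F(s),\ell\rangle\leq F(\kappa\ell)+(\kappa-1)F(s).
\end{equation*}
\end{lemma}
\begin{proof}
The derivative of $t\mapsto t^{-\kappa}F(ts)$ is non-positive, which gives the first claim.
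The second follows from
$F(\kappa\ell)\geq F(s)+\langle\nabla F(s),\kappa\ell-s\rangle\geq\kappa\langle\nabla F(s),\ell\rangle-(\kappa-1)F(s)$.
\end{proof}

\section{A Relaxation without States}
\label{sec:compact}
In this section, we replace the distribution of the states on an arc by two numbers.
They measure which fraction of their stints the vehicles have completed before the arc and which fraction they complete on it.

\subsection{Eliminating the States}
\begin{definition}
A \emph{wear flow} for $x$ is a pair $f,z\in\Rp^A$ with
\begin{align}
  f_a+z_a&\leq x_a&&\text{for all arcs }a,\label{eq:capacity}\\
  \sum_{a\in\delta^+(v)}f_a&=\sum_{a\in\delta^-(v)}(f_a+z_a)&&\text{for all nodes $v$ except the sinks},\label{eq:conservation}
\end{align}
and $z_a>0$ whenever $x_aw_a\neq0$. Its costs are
\begin{equation*}
  \Phi_F(x,z):=\sum_{a}z_a\,F\Big(\frac{x_aw_a}{nz_a}\Big).
\end{equation*}
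Here and in all similar sums, terms with $z_a=0$ are omitted.
\end{definition}

Each term of $\Phi_F$ is a perspective of $F$, so we obtain the convex program
\begin{equation}
  \inf\big\{\langle c,x\rangle+\Phi_F(x,z)\ \big|\ x\in X,\ (f,z)\text{ is a wear flow for }x\big\}.\tag{CP}
\end{equation}
To compare it with (LP), we define the \emph{share} of an arc $a$ in a set $S\ni a$ as
$\zeta_S(a):=\frac1n\sum_j w_{a,j}/w(S)_j$, where the sum runs over all $j$ with $w(S)_j>0$.
With a componentwise second inequality, we have
\begin{equation}
  \sum_{a\in S}\zeta_S(a)\leq1\qquad\text{and}\qquad w_a\leq n\,\zeta_S(a)\,w(S).\label{eq:shares}
\end{equation}

\begin{lemma}
\label{lem:project}
For every solution $(x,\lambda)$ of (LP), there is a wear flow $(f,z)$ for $x$ such that $\Phi_F(x,z)\leq\sum_Q\lambda_QF(w(Q))$ for all failure cost functions $F$.
\end{lemma}
\begin{proof}
Set
\begin{equation*}
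  z_a:=\sum_{Q\ni a}\lambda_Q\,\zeta_Q(a),\qquad f_a:=\sum_{Q\ni a}\lambda_Q\sum_{b\text{ before }a\text{ in }Q}\zeta_Q(b).
\end{equation*}
The contribution of each stint satisfies \eqref{eq:conservation}, and \eqref{eq:capacity} follows from \eqref{eq:shares}.
Moreover, \eqref{eq:shares} gives $x_aw_a\leq n\sum_{Q\ni a}\lambda_Q\zeta_Q(a)w(Q)$.
Hence, $x_aw_a\neq0$ implies $z_a>0$, and the monotonicity and convexity of $F$ yield
\begin{equation*}
  z_aF\Big(\frac{x_aw_a}{nz_a}\Big)\leq\sum_{Q\ni a}\lambda_Q\,\zeta_Q(a)\,F(w(Q)).
\end{equation*}
Summing over $a$ and using \eqref{eq:shares} once more proves the claim.
\end{proof}

\subsection{Rounding the Services}
Next, we decide in which slots a service takes place, using systematic sampling \cite{Mad}.
Wear flow that was absorbed by a canceled service is carried on to the next one.

\begin{lemma}
\label{lem:slots}
Let $x\in X$ have integral movements and a wear flow $(f,z)$.
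Then we can compute in polynomial time an integral $x'\in X$ with the same movements and $\langle c,x'\rangle\leq\langle c,x\rangle$, and a wear flow $(f',z')$ for $x'$ with $z'_a=z_a/2$ on all arcs outside of slots.
\end{lemma}
\begin{proof}
Decompose $\bar x$ arbitrarily into source-sink paths of value one.
We call the use of an arc by one of these paths a \emph{passage}.
A passage through the waiting arc $a$ of a slot receives the length $y_a:=x_{a^-}/\bar x_a\leq1$.
For each path, place these lengths in their order as consecutive half-open intervals on $\Rp$.
Draw $u\in[0,1)$ uniformly, and turn a passage into a service if its interval meets $u+\mathbb Z$.
This happens with probability $y_a$, so the resulting integral flow $x'\in X$ has expectation $x$.
There are polynomially many outcomes, and we take the cheapest.
On each path, every run of unselected passages has total length less than one.

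We now assign to each passage an entry value $i$ and an exit value $o$ in $[0,1]$.
Outside of slots, these are $i:=f_a/x_a$ and $o:=(f_a+z_a)/x_a$.
In a slot, they are
\begin{equation*}
  i:=\frac{f_a+f_{a^-}}{\bar x_a},\qquad o:=\frac{f_a+z_a+z_{a^+}}{\bar x_a},\qquad\text{so that}\quad i-o\leq y_a.
\end{equation*}
By \eqref{eq:conservation}, the exit values arriving at an inner node have the same sum as the entry values leaving it.

Along each path, we keep a carry $g$ that starts at zero.
It increases by $\max\{i-o,0\}$ at an unselected passage through a slot, is reset to zero at a selected passage, and is unchanged otherwise.
Thus, $0\leq g<1$.
For each passage, let $i'$ be the mean of $i$ and the carry before it, and let $o'$ be the mean of $o$ and the carry after it.
These values lie in $[0,1]$ and are again conserved at the inner nodes, and $i'=0$ at the sources.
A selected passage contributes $(i',0)$ to $(f',z')$ on $a^-$ and $(0,o')$ on $a^+$.
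Any other passage satisfies $o'\geq i'$ and contributes $(i',o'-i')$ on its arc.
This defines a wear flow for $x'$, and outside of slots we have $o'-i'=z_a/(2x_a)$.
\end{proof}

\section{Constructing a Priority Forest}
\label{sec:forest}
Once $x$ is integral, we replace each arc $a$ by $x_a$ parallel copies with wear $w_a$ and divide $f_a$ and $z_a$ evenly among them.
This does not change $\Phi_F$.
The following two sections do not require acyclicity, which will allow us to treat periodic timetables as well.

\begin{definition}
A \emph{unit network} is a directed multigraph with arc set $E$ in which every inner node has equal in- and outdegree and a sink can be reached from every arc.
Its stints are the source-sink trails, and its wear flows are those for $x\equiv1$.
An arc is \emph{final} if it enters a sink.
The number $k$ of final arcs equals the number of arcs leaving the sources.
\end{definition}

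\begin{definition}
An arc $e'$ \emph{follows} $e$ if its tail is the head of $e$.
A \emph{priority forest} assigns to each non-final arc $e$ an arc $\sigma(e)$ that follows it, such that iterating $\sigma$ always leads to a final arc.
The \emph{tree} $T_r$ of a final arc $r$ consists of $r$ and all arcs that lead to it.
\end{definition}

The $k$ trees partition $E$.
They are not stints, since several arcs may have the same successor, but their wear can be balanced.

\begin{lemma}
\label{lem:forest}
Consider a unit network with a wear flow $(f,z)$ and a failure cost function $H$ of growth $\kappa$.
Then we can compute in polynomial time a priority forest with
\begin{equation}
  \sum_rH(w(T_r))\leq\sum_{e\in E}z_e\,H\Big(\frac{\kappa w_e}{z_e}\Big).\label{eq:forest}
\end{equation}
\end{lemma}
\begin{proof}
We start with empty trees and all arcs \emph{unassigned}.
We maintain a flow on \emph{links}, each of which leads from an unassigned arc to an unassigned arc that follows it, or to a tree.
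Initially, each final arc $r$ sends $f_r+z_r$ to $T_r$.
At each inner node, every incoming arc $e$ distributes $f_e+z_e$ among the outgoing arcs such that each of these arcs $e'$ receives $f_{e'}$. This is possible by \eqref{eq:conservation}.
Parallel links are always merged, and links without flow are deleted.
The following invariants hold:
\begin{enumerate}
  \item[(i)] The outflow of an unassigned arc $e$ equals its inflow plus $z_e$ and is at most one.
  \item[(ii)] The inflow $p_r$ of each tree $T_r$ is at most one.
  \item[(iii)] If $e$ has a link to $T_r$, then $e=r$ or some arc of $T_r$ follows $e$.
\end{enumerate}
The potential
\begin{equation*}
  \Psi:=\sum_r\big(1+(\kappa-1)p_r\big)H(w(T_r))+\sum_{e\text{ unassigned}}z_e\,H\Big(\frac{\kappa w_e}{z_e}\Big)
\end{equation*}
initially equals the right-hand side of \eqref{eq:forest}.
As long as links exist, we reduce their number while preserving the invariants and not increasing $\Psi$.
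Let $L$ be the digraph formed by all links and by the reverses of the links that enter trees.

\begin{description}
\item[Case 1:] \emph{Some arc $e$ has exactly one outgoing link, and it enters a tree $T_r$.}
Add $e$ to $T_r$, choose $\sigma(e)\in T_r$ by (iii) if $e\neq r$, and redirect all links entering $e$ to $T_r$.
This decreases $p_r$ by $z_e$ and preserves the invariants.
If $z_e=0$, then $w_e=0$ and $\Psi$ is unchanged.
Otherwise, let $\ell:=w_e/z_e$, let $s$ and $p$ be the old values of $w(T_r)$ and $p_r$, and consider
\begin{equation*}
  h(t):=\big(1+(\kappa-1)(p-t)\big)H(s+t\ell),\qquad 0\leq t\leq z_e.
\end{equation*}
Using $p\leq1$, $\nabla H\geq0$, and Lemma~\ref{lem:growth}, we obtain
\begin{equation*}
  h'(t)\leq\kappa\langle\nabla H(s+t\ell),\ell\rangle-(\kappa-1)H(s+t\ell)\leq H(\kappa\ell).
\end{equation*}
Thus, the term of $T_r$ in $\Psi$ grows by at most $z_eH(\kappa\ell)$, which is the term of $e$ that disappears.

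\item[Case 2:] \emph{$L$ contains a simple directed cycle other than a link with its reverse.}
Decrease the flow on the links that the cycle traverses forwards and increase it by the same amount on those it traverses backwards, until a link vanishes.
The cycle enters each of its trees forwards and leaves it backwards, so no $p_r$ changes.
It leaves each of its unassigned arcs $e$ forwards.
If it enters $e$ forwards, the inflow and the outflow of $e$ decrease equally. Otherwise, both are unchanged.
Hence, the invariants and $\Psi$ are preserved.

\item[Case 3:] \emph{Neither of the previous cases applies.}
By (i) and the definition of $L$, every vertex of $L$ that is incident to a link has an outgoing edge.
Hence, $L$ has a strongly connected component $K$ that contains an edge and is left by no edge.
It contains all links leaving its unassigned arcs and all links entering its trees.
Every edge of $K$ lies on a simple cycle.
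As Case~2 does not apply, all links of $K$ enter trees, and they form a connected undirected graph without cycles.
As Case~1 does not apply, no leaf of this graph is an unassigned arc.

Choose two leaves $T_r$ and $T_{r'}$ with $H(w(T_r))\leq H(w(T_{r'}))$.
The path between them alternates between trees and unassigned arcs.
Alternately increase and decrease the flow along this path by the same amount, beginning with an increase at $T_r$, until a link vanishes.
Then $p_r$ increases, $p_{r'}$ decreases equally, and all other inflows and outflows stay the same.
Thus, $\Psi$ does not increase.
Since $T_r$ receives flow from a single arc, (i) implies that $p_r\leq1$ still holds.
\end{description}

After $O(|E|^2)$ steps no link is left.
The remaining unassigned arcs have $z_e=0$ by (i), and hence no wear.
We add the final ones to their own trees and attach the others one by one to an assigned arc that follows them.
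This is possible because a sink can be reached from every arc.
Now $\Psi$ equals the left-hand side of \eqref{eq:forest}.
\end{proof}

\section{Dispatching the Vehicles}
\label{sec:dispatch}
Next, we turn the forest into stints.
Among the vehicles that compete for an arc $\sigma(e)$, the one with the highest failure costs obtains it.
The others continue on \emph{free} arcs, i.e., arcs that are not in the image of $\sigma$.
Algorithm~\ref{algo:dispatch} achieves this by always advancing the least worn vehicle and reserving $\sigma(e)$ for the last one to leave.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Dispatching along a Priority Forest}
\label{algo:dispatch}
\KwData{Unit network, priority forest $\sigma$, failure cost function $F$}
\KwResult{Partition of $E$ into stints}
place a vehicle on every arc that leaves a source\;
\While{some vehicles are not on final arcs}{
  among them, choose one whose trail $P$, including its current arc $e$, minimizes $F(w(P))$\;
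  \eIf{every $e'\neq e$ with $\sigma(e')=\sigma(e)$ has been left by a vehicle}
    {move the vehicle to $\sigma(e)$\;}
    {move the vehicle to an unused free arc that follows $e$\;}
}
return the trails of the vehicles\;
\end{algorithm}

\begin{lemma}
\label{lem:dispatch}
Let $F$ have growth $\kappa$.
Then Algorithm~\ref{algo:dispatch} partitions $E$ into $k$ stints $P_r$, where $P_r$ ends with the final arc $r$, and
\begin{equation*}
  \sum_rF(w(P_r))\leq\sum_rF\big(n\kappa\,w(T_r)\big).
\end{equation*}
\end{lemma}
\begin{proof}
Consider an inner node $v$ of indegree $d$ whose incoming arcs have $q$ distinct successors.
Each successor is entered only by the last vehicle that leaves one of its predecessors.
So there are at most $d-q$ requests for a free arc at $v$, and $d-q$ free arcs leave $v$.
Hence, line 7 can always be executed, and no arc is used twice.
At termination, the $k$ vehicles occupy all $k$ final arcs.
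Since $\sigma(e)$ is only used after $e$, all arcs have been used.

Let $s_e$ be the wear of the vehicle on $e$ before it traverses $e$.
The minimum in line 3 never decreases during the algorithm.
The vehicle that enters $\sigma(e)$ is chosen no earlier than the one that leaves $e$, so $F(s_e+w_e)\leq F(s_{\sigma(e)})$.
Following $\sigma$ to the final arc gives
\begin{equation}
  F(s_e+w_e)\leq F(w(P_r))\qquad\text{for all }e\in T_r.\label{eq:dominate}
\end{equation}

Now let $e\in T_r$ and $s=s_e+tw_e$ with $t\in[0,1]$.
By \eqref{eq:shares}, Lemma~\ref{lem:growth}, and \eqref{eq:dominate},
\begin{align*}
  \langle\nabla F(s),w_e\rangle&\leq\zeta_{T_r}(e)\,\langle\nabla F(s),n\,w(T_r)\rangle\\
  &\leq\frac{\zeta_{T_r}(e)}{\kappa}\Big(F\big(n\kappa\,w(T_r)\big)+(\kappa-1)F(w(P_r))\Big).
\end{align*}
Integrating over $t$ gives the same bound for $F(s_e+w_e)-F(s_e)$.
We sum over all arcs, grouping the left-hand sides by stints and the right-hand sides by trees. This yields
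\begin{equation*}
  \sum_rF(w(P_r))\leq\frac1\kappa\sum_rF\big(n\kappa\,w(T_r)\big)+\frac{\kappa-1}{\kappa}\sum_rF(w(P_r)),
\end{equation*}
and rearranging proves the claim.
\end{proof}

Combining the two constructions gives the decomposition theorem on which all our guarantees rest.

\begin{theorem}
\label{thm:decomposition}
Consider a unit network with a wear flow $(f,z)$.
Then each of the following can be computed in polynomial time:
\begin{enumerate}
  \item[(a)] for $F$ of growth $\kappa$, a partition of $E$ into stints $P$ with
  \begin{equation*}
    \sum_PF(w(P))\leq(n\kappa)^{2\kappa}\sum_{e\in E}z_e\,F\Big(\frac{w_e}{nz_e}\Big);
  \end{equation*}
  \item[(b)] a partition of $E$ into stints $P$ that all satisfy $z(P)\leq2(2+\ln k)^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
The function $H(s):=F(n\kappa s)$ has growth $\kappa$.
Lemmas~\ref{lem:forest} and \ref{lem:dispatch} give $\sum_PF(w(P))\leq\sum_ez_eF(n\kappa^2w_e/z_e)$, and (a) follows from Lemma~\ref{lem:growth} with $t=(n\kappa)^2$.

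For (b), summing \eqref{eq:conservation} shows $z(E)=\sum_{r\text{ final}}(f_r+z_r)\leq k$.
Apply (a) to the one-dimensional wear $z$ and $F(s)=s^\kappa$ with $\kappa:=1+\frac12\ln k$.
Then $\sum_Pz(P)^\kappa\leq\kappa^{2\kappa}k$, and therefore
\begin{equation*}
  z(P)\leq\kappa^2k^{1/\kappa}\leq\exp(2)\,\kappa^2\leq2(2+\ln k)^2.\qedhere
\end{equation*}
\end{proof}

Note that both constructions only compare values of the cost function, and we count an evaluation as one step.
For $n=1$, it suffices to compare the wear itself, so the same partition satisfies (a) for all $F$ and $\kappa$ simultaneously.

\section{Bounding the Integrality Gap}
\label{sec:gap}

\subsection{Failure Costs of Bounded Growth}
We can now prove the main result. Recall that $\rho=2^{\kappa-1}(n\kappa)^{2\kappa}$.

\begin{theorem}
\label{thm:main}
Let $F$ have growth $\kappa$, and consider a solution of (LP) or (CP) whose flow $x$ has integral movements.
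Then we can compute in polynomial time a solution of RSRP-PdM that has the same movements, operating and maintenance costs of at most $\langle c,x\rangle$, and at most $\rho$ times the failure costs of the given solution.
If $x$ itself is integral, the factor is $(n\kappa)^{2\kappa}$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:project}, it suffices to consider a solution $(x,f,z)$ of (CP).
If $x$ is integral, apply Theorem~\ref{thm:decomposition}(a) to its unit network.
Otherwise, apply Lemma~\ref{lem:slots} first.
Since slots cause no wear, Lemma~\ref{lem:growth} gives
\begin{equation*}
  \Phi_F(x',z')=\sum_a\frac{z_a}{2}\,F\Big(\frac{2x_aw_a}{nz_a}\Big)\leq2^{\kappa-1}\Phi_F(x,z).\qedhere
\end{equation*}
\end{proof}

\begin{corollary}
\label{cor:gap}
Let $F$ have growth $\kappa$, and let $v_{\mathrm{LP}}$ and $v_{\mathrm{CP}}$ be the values of (LP) and (CP) under the additional constraint that $\bar x$ is integral.
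Then
\begin{equation*}
  v_{\mathrm{CP}}\leq v_{\mathrm{LP}}\leq\OPT\leq\rho\,v_{\mathrm{CP}}.
\end{equation*}
In particular, the integrality gap of (LP) is at most $\rho$ on all instances with fixed movements.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:project} and Theorem~\ref{thm:main}.
\end{proof}

Thus, on an arbitrary instance, a constant-factor guarantee only requires branching on the arcs of the unexpanded event-graph.

\subsection{An Approximation Algorithm}
The completely expanded event-graph can be exponentially large, and a grid on the parameter space has a size exponential in $n$.
Working with (CP) avoids both.

\begin{theorem}
\label{thm:algorithm}
Consider an instance with fixed movements and $F$ of growth $\kappa$, and let $\varepsilon\in(0,1]$.
Then a solution with costs of at most $(1+\varepsilon)\rho\cdot\OPT$ can be computed in time polynomial in the input size, $\kappa$, and $1/\varepsilon$.
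\end{theorem}
\begin{proof}
On each arc with $x_aw_a\neq0$, the value $x_a$ is fixed.
The function $h_a(t):=tF(x_aw_a/(nt))$ is convex and non-increasing, and $h_a(\beta t)\leq\beta^{1-\kappa}h_a(t)$ for $\beta\in(0,1]$ by Lemma~\ref{lem:growth}.
Set $\delta:=\varepsilon/(8\kappa)$.
In (CP), we require $z_a\geq\delta x_a/|A|$ on these arcs and replace $h_a$ by its linear interpolation at the points $(1-\delta)^ix_a$, $i\geq0$.
The interpolation is convex and lies between $h_a$ and $(1-\delta)^{1-\kappa}h_a$.
We obtain a linear program with $O(\delta^{-1}\log(|A|/\delta))$ constraints per arc.

Take an optimal solution of RSRP-PdM and its wear flow from Lemma~\ref{lem:project}.
Using the share $1/|A|$ for every arc of every stint gives a second wear flow, with $z_a=x_a/|A|$.
Their combination with weights $1-\delta$ and $\delta$ is feasible for the linear program and has a value of at most $(1-\delta)^{2-2\kappa}\OPT\leq(1+\varepsilon)\OPT$.
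It remains to apply Theorem~\ref{thm:main} to an optimal solution of the linear program.
\end{proof}

\subsection{Arbitrary Convex Costs and Mileage Limits}
If the failure costs rise abruptly, a small amount of additional wear can be arbitrarily expensive.
In this case, we bound the additional wear.

\begin{theorem}
\label{thm:convex}
Let $(x,\lambda)$ be a solution of (LP) with integral movements.
Then we can compute in polynomial time a solution of RSRP-PdM with the same movements and with operating and maintenance costs of at most $\langle c,x\rangle$, whose $k$ stints $P$ satisfy
\begin{equation*}
  \sum_PF\Big(\frac{w(P)}{n\alpha}\Big)\leq\frac1\alpha\sum_Q\lambda_QF(w(Q)),\qquad\alpha:=4(2+\ln k)^2,
\end{equation*}
for all failure cost functions $F$ simultaneously.
In particular, if $U\in\Rp^n$ and $w(Q)\leq U$ whenever $\lambda_Q>0$, then $w(P)\leq n\alpha U$ for all $P$.
\end{theorem}
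\begin{proof}
Let $(f,z)$ be the wear flow of Lemma~\ref{lem:project}, and apply Lemma~\ref{lem:slots} and Theorem~\ref{thm:decomposition}(b).
For every resulting stint $P$, the numbers $\mu_a:=z_a/(\alpha x_a)$ on its arcs with non-zero wear sum to at most one.
Summing over these arcs, convexity and $F(0)=0$ give
\begin{equation*}
  F\Big(\frac{w(P)}{n\alpha}\Big)=F\Big(\sum_{a}\mu_a\frac{x_aw_a}{nz_a}\Big)\leq\sum_{a}\mu_aF\Big(\frac{x_aw_a}{nz_a}\Big).
\end{equation*}
Each such arc lies in $x_a$ stints, so the sum over all $P$ is at most $\Phi_F(x,z)/\alpha$, and Lemma~\ref{lem:project} proves the inequality.
For the last claim, choose $F(s)=\sum_j\max\{s_j-U_j,0\}$.
\end{proof}

Theorem~\ref{thm:decomposition}(b) also applies to the two problems from the introduction.

\begin{corollary}
Consider an acyclic integral flow $x$ of value $k$ with arc lengths $w\geq0$.
The minimum length of the longest path in a decomposition of $x$ into $k$ paths can be approximated within $2(2+\ln k)^2$, in time polynomial in $k$ and the input size.
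\end{corollary}
\begin{proof}
Assume that the optimum is positive.
By linear programming in $f$ and $1/U$, find the least $U$ for which $z_a:=x_aw_a/U$ belongs to a wear flow.
This $U$ is at most the optimum, since the scaled prefix lengths of an optimal decomposition provide a suitable $f$.
Now apply Theorem~\ref{thm:decomposition}(b).
\end{proof}

In periodic aircraft routing \cite{MPT}, we are given an Eulerian digraph and a set of bases.
On each day, every arc is flown by one aircraft and every aircraft flies one arc.
An aircraft may fly at most $\gamma$ arcs between two visits to a base.
A solution is \emph{absolutely periodic} if the aircraft follow a fixed partition of the arcs into closed trails.

\begin{corollary}
Let $k$ be the number of arcs whose tail is a base.
If an instance has any solution for $\gamma$, then an absolutely periodic solution for $2(2+\ln k)^2\gamma$ exists and can be computed in polynomial time.
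\end{corollary}
\begin{proof}
Splitting each base into a source and a sink gives a unit network.
For all sufficiently late days $j$, the aircraft on arc $e$ has previously flown $q_j(e)\leq\gamma-1$ arcs since its last visit to a base.
At each inner node $v$, we have $\sum_{e\in\delta^+(v)}q_{j+1}(e)=\sum_{e\in\delta^-(v)}(q_j(e)+1)$.
Hence, any limit point $f$ of the time averages of $q_j/\gamma$ forms a wear flow with $z\equiv1/\gamma$.
We find a wear flow with this $z$ by linear programming, apply Theorem~\ref{thm:decomposition}(b), and join the stints at the bases.
\end{proof}

\section{Limits of the Relaxation}
\label{sec:limits}
In this section, we show that neither hypothesis of Theorem~\ref{thm:main} can be dropped.
All instances have $n=1$ and $c=0$.

\subsection{Steep Failure Costs}
The first construction applies the grid example for disjoint paths \cite{GVY} recursively.

\begin{theorem}
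\label{thm:steep}
For every integer $M\geq1$, there is an instance with fixed movements in which (LP) has a solution using only stints of wear at most $2M$, while every integral solution contains a stint of wear at least $M^2$.
Consequently, the supremum $\rho^*(\kappa)$ of the integrality gaps for $F(s)=s^\kappa$ over all instances with fixed movements satisfies $\rho^*(\kappa)^{1/\kappa}\to\infty$.
\end{theorem}
\begin{proof}
We construct an acyclic unit network and regard all its arcs as trips.
First, we define a network $C(b,B)$.
Take a grid with $2b$ rows directed from left to right and $2B$ columns directed from top to bottom, and replace each crossing by an arc that is shared by its row and its column.
Group the rows into pairs.
Each pair starts at a common node with one incoming arc, a \emph{row input}, and ends at a common node with one outgoing arc, a \emph{row output}.
Do the same for the columns.
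Finally, balance every node by adding an incoming arc, a \emph{spare input}, or an arc to a sink.
Column inputs have wear $1$, spare inputs have wear $M$, and all other arcs have no wear.

This network has two properties.
First, it is covered exactly by paths of weight $\frac12$: one along each row, one along each column, and, for each unshared arc of the grid, one that arrives on a spare input, uses this arc, and leaves to a sink.
Second, a path from a row input to a row output and a path from a column input to a column output meet at a crossing, and hence share an arc.

Next, we define networks $N(i,j)$ that can only be entered through their inputs.
If $i=0$ or $j=0$, then $N(i,j)$ is a single input without wear that leads to a sink.
Otherwise, let $b$ and $b'$ be the numbers of inputs of $N(i-1,j)$ and $N(i,j-1)$, and take $C(b,(b+1)b')$.
Connect its row outputs to the inputs of $N(i-1,j)$ and its column outputs to the inputs of $b+1$ copies of $N(i,j-1)$.
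Its row, column, and spare inputs are the inputs of $N(i,j)$.

Concatenating the fractional paths covers $N(i,j)$ exactly.
Each resulting path contains at most $j$ column inputs and at most one spare input, so its wear is at most $j+M$.

We claim that every partition of $N(i,j)$ into input-sink paths contains a path of wear at least $\min\{i,jM\}$.
This is clear if $i=0$ or $j=0$. Otherwise, consider the first grid and use induction on $i+j$.
\begin{description}
\item[Case 1:] No path leads from a row input to a row output.
Then every path enters $N(i-1,j)$ with wear at least $1$, so one path has wear at least $1+\min\{i-1,jM\}$.
\item[Case 2:] Some path leads from a row input to a row output.
Then no path leads from a column input to a column output.
Only $b$ paths use row inputs, so one of the $b+1$ copies of $N(i,j-1)$ receives only paths from spare inputs.
One of them has wear at least $M+\min\{i,(j-1)M\}$.
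\end{description}
Thus, $N(M^2,M)$ is the desired instance.
If it has $k$ inputs, then $\rho^*(\kappa)\geq(M/2)^\kappa/k$ for all $\kappa$.
Hence, $\liminf_{\kappa\to\infty}\rho^*(\kappa)^{1/\kappa}\geq M/2$ for every $M$.
\end{proof}

In particular, $\alpha$ in Theorem~\ref{thm:convex} cannot be replaced by a constant.

\subsection{Fractional Deadhead Trips}
In the second construction, fractional vehicles travel around a ring in a fixed direction, whereas integral vehicles are forced to behave like random walks.
The same contrast underlies the lifted Markov chain of \cite{DHN}.

\begin{theorem}
\label{thm:deadheads}
Let $F(s)=s^\kappa$ with $\kappa>1$.
There are instances with arbitrarily many vehicles $m$ on which (LP) has an integrality gap of $\Omega(m^{(\kappa-1)/5})$.
\end{theorem}
\begin{proof}
For an integer $h\geq1$, set $\ell:=4^h$, $D:=8\ell+1$, and $T:=8^h/2$.
Let $\mathcal B\subset\{-1,1\}^T$ be the set of rows of a Hadamard matrix of order $T$.
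Order $\mathcal B$ cyclically, and denote the successor of $b$ by $b'$.
There are $m:=DT$ new vehicles.
In each period $t\in\{0,\dots,T\}$, there are $m$ simultaneous trips $(i,b)\in\mathbb Z_D\times\mathcal B$, where we call $i$ the \emph{position}.
Trips with $i\neq0$ have wear $1$.
Trips with $i=0$ have no wear and are always followed by a service.
There is no other wear and no other service.

After trip $(i,b)$ of period $t-1$, exactly two trips of period $t$ can be reached in time.
The \emph{positive} deadhead trip leads to $(i+b_t,b)$.
The \emph{negative} one leads to $(i-b_t,b)$ if $i\neq0$, and to $(-b'_t,b')$ if $i=0$.

For the fractional solution, send $\frac12$ along every deadhead trip.
Each trip at a position $i\neq0$ has one predecessor and one successor at each of the positions $i\pm1$, except in the first and the last period.
Let the flow from $i-1$ continue to $i+1$ and vice versa.
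Then every stint has wear less than $D$.
As the total wear is at most $m(T+1)$, the value of (LP) is at most $m(T+1)D^{\kappa-1}$.

An integral solution chooses a perfect matching between the periods $t-1$ and $t$.
The positive and the negative deadhead trips form two such matchings.
Following a positive one forwards and a negative one backwards maps $(i,b)$ to $(i+2b_t,b)$, except that $b$ is replaced by its predecessor when the new position is $0$.
Since $D$ is odd, this permutation is a single cycle, so there is no other perfect matching.
Hence, an integral solution is given by signs $\xi_1,\dots,\xi_T$.
Until its first service, the vehicle that starts on $(i,b)$ is at position $i+S_t(b)$ in period $t$, where $S_t(b):=\sum_{u\leq t}\xi_ub_u$.

The columns of the Hadamard matrix are orthogonal, so the mean of $S_t(b)^2$ over $\mathcal B$ is $t\leq T$.
Thus, the fraction of rows with $|S_t(b)|\geq\ell$ for some multiple $t$ of $\ell$ is at most $(T/\ell)\cdot(T/\ell^2)=\frac14$.
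All other rows satisfy $|S_t(b)|<2\ell$ for every $t$.
For these rows, a vehicle with $2\ell\leq i\leq D-2\ell$ is never serviced, and this range contains more than half of the positions.
We conclude that $\OPT\geq\frac38m(T+1)^\kappa$.
The gap is therefore at least $\frac38(T/D)^{\kappa-1}$, where $T/D=\Theta(2^h)=\Theta(m^{1/5})$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
We have separated two sources of the integrality gap of the state-expanded relaxation of RSRP-PdM.
For cumulative wear and convex failure costs of bounded growth, mixing health states and servicing vehicles fractionally during standstills gains at most a constant factor on every timetable.
Fractional deadhead trips can gain a polynomial factor, which no refinement of the discretization removes.
The upper bound is constructive and needs neither a state-expanded graph nor a grid on the parameter space.

The guarantees are worst-case bounds, and we have not tested the method computationally.
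Already for $n=1$ and $\kappa=2$ we have $\rho=32$, which is far above the gaps observed in \cite{PB}.
It remains open how fast $\rho^*(\kappa)^{1/\kappa}$ grows, which we have shown to be unbounded and $O(\kappa^2)$, and whether the factor $O(\log^2k)$ can be reduced to $O(\log k)$.

\end{document}
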